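# A SHARP THRESHOLD FOR CLUSTERING DENSE GRAPHS WITH SEMIDEFINITE REGULARIZERS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which regularizer recovers the clusters of a random graph from the fewest samples when it is added to the empirical $\ell_1$ risk. The graph follows a stochastic block model with $n$ vertices, $k$ equally likely clusters and edge probabilities $q<p$, with $q$ bounded away from $0$ and $1$. For $\log n\ll k\le n^{1/2-\varepsilon}$ and at most polynomially many samples, we find a sharp threshold at
$$N^*=\frac{4q(1-q)(k-1)^2}{n(p-q)^2}.$$
With fewer than $(1-\varepsilon)N^*$ samples, every regularizer with a semidefinite representation of size at most $\exp(n^c)$ fails, with high probability, to make the true clustering a minimizer. With more than $(1+\varepsilon)N^*$ samples, the nuclear norm plus a linear term succeeds. We also show that, for fixed $0<q<p<1$ and a bounded number of samples, no such regularizer of polynomial size recovers clusters of size between $n^\varepsilon$ and $n^{1/2-\varepsilon}$. The lower bounds are unconditional. The main tool is a planting of partitions built from a nilpotent matrix.

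## 1. INTRODUCTION

Let $\mathcal G$ be a stochastic block model on $[n]$ with $k\geq2$ clusters. Each vertex $u$ receives an independent uniform label $x_u\in[k]$. Distinct vertices are then joined independently, with probability $p$ if their labels agree and $q<p$ otherwise. The cluster structure is the matrix $A^x$ with entries $A^x_{uv}=1\{x_u=x_v\}$. We observe adjacency matrices $B_1,\dots,B_N$, independent given $x$ and with ones on the diagonal, and solve

$$\min_{A\in K}\ \frac1N\sum_{t=1}^N\|A-B_t\|_1+g(A),\tag{1}$$

where $K$ is the set of symmetric matrices with entries in $[0,1]$.

De Roux and Velasco [9] obtain (1) as a relaxation of a Wasserstein robust problem. Their regularizer is $g(A)=\delta\|2A-11^t\|_*$, where $\|\cdot\|_*$ is dual to the norm defining the Wasserstein metric. Any semidefinitely representable norm gives a semidefinite program. In their experiments the spectral norm, whose dual is the nuclear norm, did better than every other norm they tried. We investigate whether any choice could do better still.

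A *regularizer of size $R$* is a lower semicontinuous function $g:K\to\mathbb R\cup\{\infty\}$, not identically infinite, whose epigraph is a linear image of an affine section of the cone of $R\times R$ positive semidefinite matrices. It need not be a norm or have any symmetry, and it may depend on $n,k,p,q,N$. The nuclear norm regularizer has size $O(n^2)$.

**Problem 1.1.** *Find the smallest $N$ for which some regularizer of polynomial size makes $A^x$ a minimizer of (1) with high probability.*

Throughout, $\varepsilon\in(0,\frac14)$ is fixed, $\varepsilon\le q\le1-\varepsilon$, and $n$ is large. Positive constants $c,C$ depend only on $\varepsilon$. Put
$$\sigma^2=q(1-q),\qquad N^*=\frac{4\sigma^2(k-1)^2}{n(p-q)^2},\qquad L=\log(nNR).$$
Our main result is the following lower bound.

**Theorem 1.2.** *Let $g$ have size $R$. Suppose that $L\le(\sqrt n/k)^{c}$ and $N\le(1-\varepsilon)N^*$. With probability at least $1-C/n$, every minimizer $\overline A$ of (1) satisfies*
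$$\|\overline A-A^x\|_1\geq c\,n^{3/2}/\sqrt{\log n}.$$

For polynomial $R$ and $N$ this covers all $k\le\sqrt n/(\log n)^C$. For $k\le n^{1/2-\varepsilon}$ it covers $R,N\le\exp(n^c)$. A standard dual certificate shows that the constant $4$ in $N^*$ is exact.

**Theorem 1.3.** *Suppose that $\log n\ll k\ll n/\log n$ and $N\geq(1+\varepsilon)N^*$. Let $\delta=(2+\frac\varepsilon4)\sigma\sqrt{n/N}$, $\tau=q+\frac{\varepsilon\sigma k}{4\sqrt{nN}}$ and*
$$g(A)=\delta\|H\|_{\rm nuc}+(\tau-\tfrac12)\langle11^t,H\rangle,\qquad H=2A-11^t.$$
*With probability $1-o(1)$, $A^x$ is the unique minimizer of (1). If $p+q\le1$, the last term may be replaced by $(\frac12-\tau)|\langle11^t,H\rangle|$, so that $g$ is a norm of $H$.*

The linear term only moves the density that separates edges from non-edges from $\frac12$ to $\tau$. With this adjustment, the nuclear norm solves Problem 1.1 up to a factor $1+o(1)$ in the common range of the two theorems. For smaller clusters we prove the following.

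**Theorem 1.4.** *Let $g$ have size $R$ and let $k\le n^{1-\varepsilon}$. The probability that $A^x$ minimizes (1) tends to zero in each of these cases:*

1. *$L\le n^c$ and $N(p-q)^2\le cL^{-21}\min(1,k^2/n)$.*
2. *$k\geq n^{1/2+\varepsilon}$, $p\le1-\varepsilon$, $N\le1/\varepsilon$ and $\log R\le(\log n)^{9/8}$.*

Thresholding each edge frequency succeeds with $O(\log n/(p-q)^2)$ samples. By part (1), when $\sqrt n\le k\le n^{1-\varepsilon}$ and $R,N$ are polynomial, regularization saves at most a polylogarithmic factor over this. Part (2) shows that the exponent in the familiar $\sqrt n$ barrier on cluster sizes is shared by all regularizers of polynomial size.

The same method determines the value of semidefinite relaxations of graph partitioning on random graphs.

**Theorem 1.5.** *Let $\mathcal R\subseteq K$ contain $A^x$ for at least half of all $x\in[k]^n$. Suppose that the convex indicator function of $\mathcal R$ is a regularizer of size $R$, with $\log(nR)\le(\sqrt n/k)^c$. If $B\sim G(n,q)$, then with probability $1-O(1/n)$,*
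$$\max_{A\in\mathcal R}\sum_{u<v}(B_{uv}-q)A_{uv}\geq(1-\varepsilon)\left(1-\tfrac1k\right)\sigma n^{3/2}.$$

The constraints $A_{uu}=1$, $A\succeq\frac1k11^t$ give the matching upper bound through the largest eigenvalue of $B-\mathbb EB$.

The key to Theorem 1.2 is to plant several independent partitions at once, coupled by a nilpotent contraction $Z$. The first partition receives a signal proportional to $2Z_{11}$, and $Z_{11}$ can be close to $1$. Nilpotency makes all cycles and all long paths invisible. The correlations that remain are weak enough to be cancelled without destroying positivity on squares.

Our lower bounds concern the minimizers of (1). They do not restrict arbitrary post-processing of a minimizer, and they do not cover the unrelaxed robust problem of [9].

### 1.1. Relation to previous work

Three lines of work are closest to ours.

1. *Particular convex programs.* Nuclear norm clustering and its small cluster barrier are studied in [1, 8]. Chen and Xu [8] find the threshold of one such program up to constants, and show that maximum likelihood does much better when $k\gg\log n$.
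2. *Quiet planting and sums of squares.* Spectral planting [2, 3] gives low-degree evidence that eigenvalue bounds cannot be improved for a fixed number of clusters. For the Sherrington–Kirkpatrick model this is proved for the sum-of-squares hierarchy in [11]. For colorings of $G(n,\frac12)$, [14] gives a sum-of-squares bound with logarithmic losses, and [15] gives a quiet planting with $k\gg n^{2/3}$ classes.
3. *General relaxations.* Worst-case lower bounds for semidefinite relaxations of constraint satisfaction problems were proved in [17] and recently made exponential [10, 13]. Average-case bounds for linear programs appear in [6]. The principle that a noisy positive semidefinite function is nearly a low-degree square, and the strategy of extracting smoothed squares, appear in [10]. Lemma 2.2 is a version of that principle. We prove it because we need biased bits and a specific exponent.

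To our knowledge, the results here are new in two respects.

1. They give the exact recovery threshold for the whole class of semidefinite regularizers. For large $k$ it is four times the Kesten–Stigum threshold.
2. They allow polynomially many clusters. In that range triangle counts detect the block model far below $N^*$, so the block model cannot itself serve as a quiet planting.

The use of cumulants in Section 3 is in the spirit of [18], and the triangular change of basis there is in the spirit of [4, 7].

## 2. SEMIDEFINITE REGULARIZERS AND QUIET PLANTINGS

Let $E=\binom{[n]}2\times[N]$. We view subsets of $E$ as multigraphs without isolated vertices. Let $\chi_e$, $e\in E$, be independent copies of $(b-q)/\sigma$, where $b$ is Bernoulli with mean $q$. Every function of $\chi$ is a multilinear polynomial, and the monomials $\chi_S$ are orthonormal. Products are reduced using $\chi_e^2=1+\gamma\chi_e$, where $\gamma=(1-2q)/\sigma$. The noise operator is $T_\rho\chi_S=\rho^{|S|}\chi_S$. Put
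$$Y_{uv}=N^{-1/2}\sum_t\chi_{(uv,t)},\qquad Y\cdot A=\sum_{u<v}Y_{uv}A_{uv}.$$
The norms $|\cdot|_1$ and $|\cdot|_\infty$ also run over pairs $u<v$.

A linear functional $\mathcal L$ on functions of $\chi$ is *$D$-positive* if $\mathcal L(1)=1$ and $\mathcal L(f^2)\geq0$ whenever $\deg f\le D$.

**Definition 2.1.** *Let $M^x=\lambda(A^x-\frac1k11^t)$. A quiet planting of degree $D$ and strength $\lambda$ is a family of $D$-positive functionals $\mathcal L_x$, $x\in[k]^n$, such that*
$$\mathbb E_x\mathcal L_x(f^2)\le2\,\mathbb Ef^2\quad(\deg f\le D),\qquad\mathbb E_x|\mathcal L_x(Y)-M^x|_1^2\le1.$$

For matrix-valued functions we write $|Q|^2=Q^tQ$, and $\|Q\|_{L^r}$ is the $L^r$ norm of the Frobenius norm.

**Lemma 2.2.** *There is $\rho\in[1-\varepsilon,1)$ with the following property. Let $\ell\geq2$ be an integer and let $0\preceq F(\chi)\preceq I_R$. Then some average $\Sigma$ of functions $|Q|^2$ with $\deg Q\le C\ell^{7/2}$ satisfies*
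$$\|T_\rho F-\Sigma\|_{L^2}\le2Re^{-\ell^2/2}.$$

*Proof.* We first work in Gaussian space, with the Ornstein–Uhlenbeck semigroup $U_t$.

*Step 1: polynomial approximation.* The operator multiplying Hermite degree $j$ by $z^j$ is a contraction of $L^4$ when $|1-z^2|\le2(1-|z|^2)$ [20]. Pairing with a complex Gaussian vector extends this to vector-valued functions. The region is $|\arg\frac{1+z}{1-z}|\le\pi/3$, and $\varphi(\zeta)=\tanh(\frac23\operatorname{artanh}\zeta)$ maps the unit disc into it.

Apply the operator with $z=\varphi(\zeta)$ to a function $G$ and expand in $\zeta$. The $j$-th coefficient is a real polynomial of degree at most $j$. By Cauchy's estimate its $L^4$ norm is at most $\|G\|_{L^4}$. For $0<u\le1$, the solution of $\varphi(\zeta)=e^{-u}$ has $1-\zeta\geq cu^{3/2}$. Truncating the series gives a polynomial $Q$ of degree at most $d$ with
$$\|U_uG-Q\|_{L^4}\le Cu^{-3/2}e^{-cu^{3/2}d}\,\|G\|_{L^4}.\tag{2}$$

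*Step 2: extracting a square.* We claim that if $0\preceq F\preceq I$, then
$$U_{4u}F=|U_uG|^2+F',\qquad|G|^2\preceq2\cdot4^{\ell^2}I,\qquad0\preceq F'\preceq e^{-\ell/2}I.\tag{3}$$
Let $s=2u/\ell$, $F_0=F$, $S_i=F_i^{1/2}$ and $F_{i+1}=U_sF_i-(U_sS_i)^2$. This is a variance, so it is positive semidefinite. If $S_i\preceq2^{-i}I$, then
$$F_{i+1}\preceq2^{-i}U_sS_i-(U_sS_i)^2\preceq4^{-i-1}I.$$
Hence $F_i\preceq4^{-i}I$ for all $i$. With $t_i=(2\ell-1-i)s\geq2u$ we have
$$U_{4u}F=\sum_{i<\ell}U_{t_i}|U_sS_i|^2+U_{2u}F_\ell.$$
Parseval's identity in the noise variable reads
$$U_t|S|^2=\sum_{j\geq0}\frac{(e^{2t}-1)^j}{j!}|\nabla^jU_tS|^2,\tag{4}$$
where the partial derivatives are stacked vertically. Apply it with $S=U_sS_i$ and $t=t_i$. By convexity,
$$\frac{e^{2t_i}-1}{e^{2(t_i+s)}-1}\le\frac{t_i}{t_i+s}\le1-\frac1{2\ell}.$$
Comparing with (4) for $S_i$ at time $t_i+s$, we see that the terms with $j>2\ell^2$ sum to at most $e^{-\ell}4^{-i}I$. We put these terms and $U_{2u}F_\ell$ into $F'$.

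In the other terms write $\nabla^jU_{t_i+s}S_i=e^{-ju}U_u\nabla^jU_{t_i+s-u}S_i$. Stacking them over $i$ and $j$ gives a single square $|U_uG|^2$. Since $(e^{2t_i}-1)e^{-2u}\le2(e^{2(t_i-u)}-1)$, formula (4) at time $t_i+s-u$ gives $|G|^2\preceq2^{2\ell^2}\sum_i4^{-i}I$. This proves (3).

*Step 3: iteration.* Fix $t\in(0,1]$ and let $u=t/(4\ell)$. Applying (3) $\ell$ times, each time to the rescaled remainder, gives
$$U_tF=\sum_{i=1}^\ell U_{4(\ell-i)u}|U_uG_i|^2+F'',\qquad0\preceq F''\preceq e^{-\ell^2/2}I.$$
Replace each $U_uG_i$ by the polynomial from (2), with $d=C_t\ell^{7/2}$. By Hölder's inequality this changes the sum by at most $Re^{-\ell^2/2}$ in $L^2$. The result is an average of squares of polynomials of degree at most $d$.

*Step 4: return to bits.* Write $\chi_e=h(\xi_e)$, with $h$ a threshold function and $\xi_e$ Gaussian. Apply Step 3 to $F\circ h$ and take conditional expectations given $\chi$. This turns $U_t(F\circ h)$ into $T_\rho F$, where $\rho=\mathbb E[h\,U_th]\geq1-\varepsilon$ for small $t$. It also preserves averages of squares of degree $d$, because each $\xi_e$ can be written as a function of $\chi_e$ and of a variable independent of $\chi$. $\square$

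For a regularizer $g$ define $\phi(Y)=\max_{A\in K}\,(Y\cdot A-g(A))$. This function is nondecreasing in each entry and $1$-Lipschitz for $|\cdot|_1$. The Efron–Stein inequality gives $\operatorname{Var}\phi(Y)\le\binom n2$.

**Proposition 2.3.** *Let $g$ have size $R$. If there is a quiet planting of strength $\lambda\le\sqrt{\log n}$ and degree $D\geq CL^{7/4}$, then*
$$\mathbb E_x\big(\phi(\rho M^x)-\mathbb E\phi(Y)\big)_+^2\le4n^2.$$

*Proof.* Let $A_x$ attain $\phi(\rho M^x)$. The affine function $(A,s)\mapsto\phi(Y)-Y\cdot A+s$ is nonnegative on the epigraph of $g$. Restrict the representation of $g$ to the smallest face of the cone containing the section, so that Slater's condition holds. Conic duality, as in [12], then gives positive semidefinite matrices of order at most $R+1$ with
$$\phi(Y)-\phi(\rho M^x)-(Y-\rho M^x)\cdot A_x=\operatorname{Tr}\big(F(\chi)F'_x\big).\tag{5}$$
The left side is at most $2|Y-\rho M^x|_1\le e^{CL}$.

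We rescale the factors (compare [5]). Restrict to the span of the ranges of the $F(\chi)$. Apply a congruence so that $I$ maximizes the determinant over their convex hull. Optimality gives $\operatorname{Tr}F(\chi)\le R+1$, and averaging (5) gives $\operatorname{Tr}F'_x\le e^{CL}$. After moving a scalar factor, we may assume $F\preceq I$ and $\operatorname{Tr}F'_x\le e^{CL}$.

Take $\Sigma$ from Lemma 2.2 with $\ell=\lceil C\sqrt L\rceil$, so that $\deg\Sigma\le D$. Let $\mathcal E$ and $h$ be the parts of degree at most $D$ of $T_\rho F-\Sigma$ and of $T_\rho\phi-\mathbb E\phi$. Apply $T_\rho$ to (5), truncate to degree $D$, and apply $\mathcal L_x$. Since $\mathcal L_x(\operatorname{Tr}\Sigma F'_x)\geq0$,
$$\phi(\rho M^x)-\mathbb E\phi\le\mathcal L_x(h)+|\mathcal L_x(Y)-M^x|_1+e^{CL}\|\mathcal L_x(\mathcal E)\|_F.$$
If $\deg f\le D$, then $\mathbb E_x\mathcal L_x(f)^2\le\mathbb E_x\mathcal L_x(f^2)\le2\mathbb Ef^2$. So the three terms have $L^2$ norms in $x$ at most $n$, $1$ and $1$, provided the constant in $\ell$ is large. $\square$

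**Proposition 2.4.** *Let $g$ have size $R$, let $k\le n/2$, and suppose that there is a quiet planting of strength $\lambda\le\sqrt{\log n}$ and degree $D\geq CL^{7/4}$. If*
$$\lambda_0:=\sqrt N(p-q)/\sigma\le(1-\varepsilon)(1-\tfrac1k)\lambda,$$
*then with probability at least $1-Ck^2/(\lambda n)^2-1/n$ every minimizer of (1) satisfies*
$$\|\overline A-A^x\|_1\geq\frac{c\lambda n^2}{k\sqrt{\log n}}.$$

*Proof.* Put $\widehat Y_{uv}=(\sigma\sqrt N)^{-1}\sum_t((B_t)_{uv}-q)$. For $A\in K$ and binary $B$ we have $\|A-B\|_1=\langle11^t-2B,A\rangle+\|B\|_1$. Adding a linear function to $g$ and rescaling it does not change its size. After doing so, the minimizers of (1) are exactly the matrices attaining $\phi(\widehat Y)$.

Couple the data with pure noise so that $\widehat Y\geq Y$ entrywise. Every minimizer then satisfies
$$\begin{aligned}\phi(\rho M^x)-\phi(Y)&\geq\phi(\rho M^x)-\phi(\widehat Y)\geq(\rho M^x-\widehat Y)\cdot\overline A\\&\geq(\rho M^x-\widehat Y)\cdot A^x-|\rho M^x-\widehat Y|_\infty\|\overline A-A^x\|_1.\end{aligned}$$
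Take $\rho\geq1-\varepsilon/2$ and put $\Delta=\varepsilon\lambda n^2/(48k)$. There are at least $\frac n2(\frac nk-1)\geq n^2/(4k)$ pairs inside clusters. So, given $x$, the variable $(\rho M^x-\widehat Y)\cdot A^x$ has mean at least $3\Delta$ and variance at most $Cn^2$.

By Chebyshev's inequality and Proposition 2.3, outside an event of probability $Cn^2/\Delta^2$ this variable is at least $2\Delta$ and $\phi(\rho M^x)-\phi(Y)\le\Delta$. By Hoeffding's inequality, $|\rho M^x-\widehat Y|_\infty\le C\sqrt{\log n}$ with probability at least $1-1/n$. The claim follows. $\square$

## 3. CANCELLING CUMULANTS AND THE SMALL CLUSTER BARRIER

We encode a functional $\mathcal L$ by its *generating function* $\sum_S\mathcal L(\chi_S)\theta^S$, in commuting variables with $\theta_e^2=0$. The generating function of $\mathbb E$ is $1$. For a random vector $y$, the moment–cumulant formula says that
$$\mathbb E\prod_e(1+\theta_ey_e)=\exp\sum_{S\neq\emptyset}\kappa(y_e:e\in S)\,\theta^S.\tag{6}$$
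We will make a planting quiet by dividing by (6). The task is to preserve positivity.

Let $\Psi=\sum_{|S|\geq2}\kappa_S\theta^S$. Let $\Psi_{ab}$ be the matrix with rows $|S|=a$, columns $|S'|=b$ and entries $\kappa_{S\cup S'}1\{S\cap S'=\emptyset\}$. Given $D$, call $\Psi$ *$\eta$-flat* if the spectral norms satisfy
$$\|\Psi_{ab}\|\le\eta^{a+b}\qquad(a,b\geq1,\ a+b\le2D).$$
The case $b=0$ is not constrained, so the cumulants may be large enough to be detected. Let $\mathcal Q=[-q/\sigma,(1-q)/\sigma]^E$ be the convex hull of the values of $\chi$.

**Lemma 3.1.** *If $\Psi$ is $\eta$-flat with $\eta\le cD^{-3}$, and $y\in(1-\varepsilon)\mathcal Q$, then the functional with generating function $e^\Psi\prod_e(1+\theta_ey_e)$ is $D$-positive.*

*Proof.* Let $\mathcal B$ have generating function $\exp\Psi(\theta/\varepsilon)$. Our functional is $f\mapsto\mathcal B(f(y+\varepsilon\chi))$. The function $f(y+\varepsilon\chi)$ is an average of restrictions of $f$: keep each coordinate with probability $\varepsilon$, and otherwise fix it at a random endpoint with mean $y_e/(1-\varepsilon)$. Restrictions of squares are squares. After decreasing $c$, it therefore suffices to treat the functional $\mathcal L$ with generating function $e^\Psi$. We may delete the terms of $\Psi$ of degree above $2D$.

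Take variables with $\alpha_e^2=\beta_e^2=0$. Identify $F=\sum F(S,S')\alpha^S\beta^{S'}$ with its coefficient matrix, which has blocks $F_{ab}$. The identity matrix is $\mathbf I=\prod_e(1+\alpha_e\beta_e)$. For a series $f=\sum f_{ab}s^at^b$, write $F\prec f$ if $\|F_{ab}\|\le\sqrt{a!\,b!}\,f_{ab}$ for all $a,b$. Three rules hold.

- (i) If $F\prec f$ and $F'\prec f'$, then $FF'\prec ff'$.
- (ii) If $F_W\prec f$ for all $W\subseteq E$ of size $r$, then $\sum_W(\alpha\beta)^WF_W\prec(st)^rf/r!$.
- (iii) If $F\prec f$, then $\mathbf IF$, restricted to sets of size at most $D$, has norm at most $f(\sqrt D,\sqrt D)$.

Indeed, the disjoint union map on pairs of sets of sizes $a,a'$ has norm at most $\binom{a+a'}a^{1/2}$. Composing a tensor product with this map on both sides gives (i), and doing so for a direct sum gives (ii). For (iii), the block $F_{ab}$ contributes blocks at the positions $(a+r,b+r)$. These occupy disjoint rows and columns, and by (ii) each has norm at most $D^{(a+b)/2}f_{ab}$.

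Define polynomials $h_S$ by $\sum_Sh_S\alpha^S=e^{-\Psi(\alpha)}\prod_e(1+\alpha_e\chi_e)$. Each $h_S$ equals $\chi_S$ plus terms of lower degree. So it suffices to show that the matrix $\mathcal L(h_Sh_{S'})$, $|S|,|S'|\le D$, is positive semidefinite.

Regard $\Psi$ as an ordinary multilinear polynomial, so that $\mathcal L(\chi_S)=\partial^Se^\Psi(0)$. In one coordinate, $(1+\alpha\chi)(1+\beta\chi)$ thus corresponds to the operator
$$1+\alpha\beta+(\alpha+\beta+\gamma\alpha\beta)\partial=(1+\alpha\beta)\big(1+\alpha\beta(\gamma\partial-\partial^2)\big)e^{(\alpha+\beta)\partial}.$$
Consequently the matrix $\mathcal L(h_Sh_{S'})$ equals $\mathbf I\,e^X(1+X')$, where
$$X=\Psi(\alpha+\beta)-\Psi(\alpha)-\Psi(\beta),\qquad X'=\sum_{W\neq\emptyset}(\alpha\beta)^WF_W(\alpha+\beta),$$
$$F_W=e^{-\Psi}\prod_{e\in W}(\gamma\partial_e-\partial_e^2)\,e^\Psi.$$

The blocks of $X$ are the $\Psi_{ab}$. So $X$ has a majorant whose value at $(\sqrt D,\sqrt D)$ is at most $4\eta^2D$.

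For $T\neq\emptyset$, each nonzero block of $(\partial^T\Psi)(\alpha+\beta)$ is a submatrix of some $\Psi_{ab}$ with $a,b\geq1$. To see this, append $T$ to the columns if the row sets are nonempty, and to the rows otherwise; the constant term is the single entry $\kappa_T$. Hence
$$(\partial^T\Psi)(\alpha+\beta)\prec\eta^{|T|}f_0,\qquad f_0=\sum_{a,b\geq0}(\eta s)^a(\eta t)^b,$$
and $f_0(\sqrt D,\sqrt D)\le4$.

Let $|W|=r$. Each term of $F_W$ involves between $r$ and $2r$ derivatives, and Faà di Bruno's formula expands it over at most $(2r)^{2r}$ set partitions. Therefore
$$F_W(\alpha+\beta)\prec(1+|\gamma|)^r(2r)^{2r}\eta^rf_0^{2r}.$$
Only $r\le D$ matters. By (ii), that part of $X'$ has a majorant of value at most $\sum_{r\geq1}(CD^3\eta)^r$. By (i) and (iii), our matrix is within $\frac12$ of the identity when $c$ is small. $\square$

The next two lemmas are used to check flatness. Write $\nu(S)$ for the number of vertices of $S$.

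**Lemma 3.2.** *Suppose that, whenever $r=|S|\le2D$,*
$$|\kappa_S|\le\eta^rN^{-r/2}n^{-\nu(S)/2}\cdot\begin{cases}\sqrt n&\text{if }S\text{ is connected},\\1&\text{otherwise}.\end{cases}$$
*Then $\Psi$ is $48D^2\eta$-flat.*

*Proof.* Let $S,S'$ be disjoint, of sizes $a,b\geq1$, with $s$ common vertices, and let $r=a+b$. If $S\cup S'$ is connected then $s\geq1$. So in all cases
$$|\kappa_{S\cup S'}|\le\eta^rN^{-r/2}n^{-(\nu(S)+\nu(S')-2s)/2}.$$
Use Schur's test with weights $w(S)=n^{-\nu(S)/2}N^{-|S|/2}$. If $S'$ has $j$ vertices outside $S$, then $|\kappa_{S\cup S'}|w(S')/w(S)\le\eta^rN^{-b}n^{-j}$. There are at most $n^j(2r)^{2b}N^b$ such $S'$. Summing over $j\le2r$ bounds the weighted row sums by $(12r^2\eta)^r$. The column sums are bounded in the same way. $\square$

The *cycle rank* $\operatorname{cyc}(S)$ of a multigraph is the number of edges outside a spanning forest. Loops are allowed.

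**Lemma 3.3.** *Give the vertices of a multigraph $S$ with $r$ edges independent labels. Attach to each edge a function of the labels of its ends, bounded by $bk$. For edges that are not loops, assume that its absolute value has conditional mean at most $b$ given either end. Group the edges into blocks and multiply the functions within each block. The joint cumulant of these products has absolute value at most $(rb)^rk^{\operatorname{cyc}(S)}$.*

*Proof.* The product over a subgraph $S'$ has mean absolute value at most $b^{|S'|}k^{\operatorname{cyc}(S')}$: bound the edges outside a spanning forest pointwise, and integrate out leaves one at a time. The cumulant is a combination of products of such moments over partitions of $S$, with coefficients of total absolute value at most $r^r$. The cycle ranks of edge-disjoint subgraphs sum to at most $\operatorname{cyc}(S)$. $\square$

*Proof of Theorem 1.4.* Let $D=\lceil CL^{7/4}\rceil$ and $y_{(uv,t)}=M^x_{uv}/\sqrt N$. Let $\Psi$ be the exponent in (6), which has no linear term. Let $\mathcal L_x$ have generating function $e^{-\Psi}\prod_e(1+\theta_ey_e)$. Then $\mathbb E_x\mathcal L_x=\mathbb E$ and $\mathcal L_x(Y)=M^x$, so only positivity must be checked.

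By independence, $\kappa_S=0$ when $S$ is disconnected. For connected $S$ with $r$ edges and $\nu$ vertices, Lemma 3.3 applied to $kA^x_{uv}-1$ gives
$$|\kappa_S|\le(2r\lambda)^r(\sqrt n/k)^{\nu-1}\cdot N^{-r/2}n^{-(\nu-1)/2}.$$

(1) Since $\nu-1\le r$, Lemma 3.2 shows that $\Psi$ is $CD^3\lambda\max(1,\sqrt n/k)$-flat. So Lemma 3.1 applies with $\lambda=cD^{-6}\min(1,k/\sqrt n)$. The hypotheses give $\lambda_0\le\lambda/4$ and $k/(\lambda n)\to0$, and Proposition 2.4 finishes the proof.

(2) Take $\lambda=(1-\frac\varepsilon4)\sqrt N(1-q)/\sigma$, so that $y\in(1-\frac\varepsilon4)\mathcal Q$. Since $r\le N(\nu-1)^2$, we have $\nu-1\geq r/\sqrt{2DN}$ for $r\le2D$. Hence $\Psi$ is $CD^3n^{-\varepsilon/\sqrt{2DN}}$-flat. As $D\le C(\log n)^{63/32}$, this parameter is $o(D^{-3})$. Moreover $\lambda_0\le(1-\frac\varepsilon2)(1-\frac1k)\lambda$. Lemma 3.1 and Proposition 2.4, with $\varepsilon/4$ in place of $\varepsilon$, finish the proof. $\square$

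## 4. A NILPOTENT PLANTING AND THE SHARP LOWER BOUND

The preceding planting loses a power of $D$ in its strength. In this section we remove that loss and reach the optimal constant. Put $\mu=k/\sqrt n$ and $J=\lceil1/\varepsilon\rceil$.

**Theorem 4.1.** *If $D$ and $\log(nN)$ are at most $\mu^{-1/(50J)}$, then there is a quiet planting of degree $D$ whose strength satisfies $2(1-4\varepsilon)\mu\le\lambda\le2\mu$.*

The hypothesis forces $\mu\to0$. We assume it for the rest of the section.

### 4.1. The construction

The quadratic form of the nilpotent shift on $\mathbb R^J$ takes the value $1-1/J$ at the constant unit vector. Rotate that vector to the first basis vector and multiply by $1-\varepsilon$. This gives a real $J\times J$ matrix $Z$ with
$$Z^J=0,\qquad\|Z\|\le1-\varepsilon,\qquad Z_{11}\geq(1-\varepsilon)^2.$$

Let $\omega=(x^1,\dots,x^J)$ consist of $J$ independent labelings, with $x^1=x$. Let $\Pi_k=I_k-\frac1k11^t$. Attach to each vertex the vector $w_u=(\sqrt k\,\Pi_k\mathbf e_{x_u^j})_{j\le J}\in\mathbb R^{Jk}$. It is centered, has covariance $I_J\otimes\Pi_k$, and satisfies $|w_u|^2\le Jk$. For a $J\times J$ matrix $\Lambda$ put
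$$[\Lambda]_{uv}=w_u^t(\Lambda\otimes I_k)w_v=\sum_{i,j}\Lambda_{ij}\big(k1\{x^i_u=x^j_v\}-1\big).$$
If $\|\Lambda\|\le2$, these functions satisfy the hypotheses of Lemma 3.3 with $b=4J^2$.

Let $P=[ZZ^t]/n$, a positive semidefinite $n\times n$ matrix. For $e=(uv,t)$ and $e'=(u'v',t')$ define
$$m_e=\frac{[Z+Z^t]_{uv}}{\sqrt{nN}},$$
$$\Omega_{ee'}=\frac1N\big(I_{uu'}P_{vv'}+I_{vv'}P_{uu'}+I_{uv'}P_{vu'}+I_{vu'}P_{uv'}-P_{uu'}P_{vv'}-P_{uv'}P_{vu'}\big).$$
The planting will have mean proportional to $m$ and noise covariance proportional to $I-\Omega$. Set
$$\Psi_\omega=\sum_em_e\theta_e-\sum_{\{e,e'\},\,e\neq e'}\Omega_{ee'}\theta_e\theta_{e'},\qquad\Psi=\log\mathbb E_\omega e^{\Psi_\omega}=\sum_S\kappa_S\theta^S.$$
Since $\mathbb Em=0$, the series $\Psi$ has no linear term.

**Lemma 4.2.** *The series $\Psi$ is $CD^4\mu^{1/(6J)}$-flat.*

*Proof.* We first represent $\Psi$ by random variables. Let $\xi_u$ be independent centered Gaussian vectors with covariance $I_J\otimes\Pi_k$, and put $z_u=(w_u,\xi_u)$. Let $\Gamma$ be an independent GOE matrix of order $Jk$ with off-diagonal variance $1$. Define
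$$\mathsf T=\begin{pmatrix}Z+Z^t&iZ\\iZ^t&0\end{pmatrix},\qquad W_{uv}=z_u^t(\mathsf T\otimes I_k)z_v,$$
$$W'_{uv}=n^{-1/2}w_u^t(Z\otimes I_k)\Gamma(Z\otimes I_k)^tw_v.$$
Given $\omega$, the variables $(W_{uv}+W'_{uv})/\sqrt{nN}$, indexed by $(uv,t)\in E$, are jointly Gaussian with mean $m$ and bilinear covariance $-\Omega$. Here $W$ accounts for the first four terms of $\Omega$ and $W'$ for the last two.

Let $S$ have $r$ edges and $\nu$ vertices. By (6),
$$\kappa_S=(nN)^{-r/2}\sum_{F\subseteq S}\kappa_{S,F},$$
where $\kappa_{S,F}$ is the joint cumulant with $W'$ on the edges of $F$ and $W$ on the others. By the symmetry $\Gamma\mapsto-\Gamma$, we may assume that $|F|=2j$ is even.

*Vanishing terms.* Taking a Schur complement,
$$\det(I-s\mathsf T)=\det\big(I-s(Z+Z^t)+s^2ZZ^t\big)=\det(I-sZ)\det(I-sZ^t)=1.$$
So $\mathsf T$ is nilpotent. In particular $\mathsf T^{2J}=0$, and $\operatorname{Tr}\mathsf T^\ell=0$ for all $\ell\geq1$. We claim that $\kappa_{S,F}=0$ in each of the following cases.

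- (a) $S$ has a vertex of degree one.
- (b) $S\setminus F$ contains a path of $2J$ edges whose inner vertices have degree two in $S$. Its ends may coincide.
- (c) A component of $S$ is a cycle disjoint from $F$.

Expand the cumulant into moments over partitions of $S$. The moment of a subgraph with a vertex $u$ of degree one vanishes, because it is linear in $z_u$. This proves (a), and disposes of the partitions that split the path in (b) or the cycle in (c). If the path lies in one part, integrating out its inner vertices gives $z_u^t(\mathsf T^{2J}\otimes I_k)z_v=0$. If the cycle lies in one part and has length $\ell$, it contributes the factor $(k-1)\operatorname{Tr}\mathsf T^\ell=0$.

Suppose that none of these cases occurs. Then $S$ consists of at most $2j$ cycle components, together with paths between vertices of degree at least three. The number of these paths is
$$\tfrac12\sum_{\deg u\geq3}\deg u\le\tfrac32\sum_u(\deg u-2)=3(r-\nu).$$
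Deleting $F$ leaves at most $3(r-\nu)+2j$ pieces, each with fewer than $2J$ edges. Hence
$$r\le6J(r-\nu+2j).\tag{7}$$

*The other terms.* Apply the law of total cumulance, conditioning on $\omega$. It writes $\kappa_{S,F}$ as a sum, over partitions of $S$, of joint cumulants in $\omega$ of the conditional cumulants of the blocks. By Gaussianity only three kinds of block occur. After expanding the covariances, they contribute as follows:

- a single edge $uv$ outside $F$ gives $[Z+Z^t]_{uv}$;
- a pair $\{uv,uv'\}$ outside $F$ gives $-[ZZ^t]_{vv'}$;
- a pair $\{uv,u'v'\}$ in $F$ gives $n^{-1}[ZZ^t]_{uu'}[ZZ^t]_{vv'}$, for either matching of the ends.

There are at most $(4r)^r$ terms. Fix one. Form $S_1$ from $S$ by replacing each pair of the third kind with $\{uu',vv'\}$. Form $S_2$ from $S_1$ by replacing each pair of the second kind with $vv'$. By Lemma 3.3, the term is at most $(Cr)^rn^{-j}k^{\operatorname{cyc}(S_2)}$.

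A replacement of the second kind removes one edge and creates at most one component, so $\operatorname{cyc}(S_2)\le\operatorname{cyc}(S_1)$. The term vanishes if its blocks split into two families with disjoint vertex sets. Only the $j$ blocks in $F$ can meet more than one component of $S_1$, and each meets at most two. So for a nonzero term $S_1$ has at most $j+1$ components. This gives $\operatorname{cyc}(S_1)\le r-\nu+j+1$, and shows that $S$ is connected if $j=0$. Therefore
$$n^{-r/2}|\kappa_{S,F}|\le(Cr^2)^r\,n^{-r/2-j}k^{r-\nu+j+1}=(Cr^2)^r\,n^{-\nu/2}\mu^{r-\nu+2j}k^{1-j}.$$
By (7), the power of $\mu$ is at most $\mu^{r/(6J)}$. The factor $k^{1-j}$ is at most $\sqrt n$, and at most $1$ if $S$ is disconnected. Sum over $F$ and apply Lemma 3.2 with $\eta=CD^2\mu^{1/(6J)}$. $\square$

### 4.2. Realizing the planting with bits

Call $\omega$ *regular* if $P\preceq I$. The matrix Chernoff inequality [19] gives
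$$\mathbb P\Big\{\Big\|\tfrac1n\sum_uw_uw_u^t\Big\|>1+\varepsilon\Big\}\le Jk\,e^{-\varepsilon^2n/(3Jk)},$$
and $\omega$ is regular outside this event.

For $N=1$, the matrix $\Omega$ represents the map $X\mapsto X-(I-P)X(I-P)$, compressed to symmetric matrices with zero diagonal. For general $N$ it is tensored with the projection $\frac1N11^t$. So for regular $\omega$ we have $0\preceq\Omega\preceq I$ and $\Omega_{ee}\le2Jk/n$. Put $V=I-(I-\Omega)^{1/2}$. Then $\|V\|\le1$ and $V^2\preceq\Omega$, so the columns of $V$ satisfy
$$|V_e|^2\le2Jk/n\le C\mu^2.\tag{8}$$

Let $\zeta$ be an independent copy of $\chi$. Given a regular $\omega$, the vector $m+(I-V)\zeta$ has mean $m$ and covariance $I-\Omega$. Its exponent in (6) is thus $\Psi_\omega+\Xi_\omega$, where $\Xi_\omega$ collects the terms of degree at least three.

**Lemma 4.3.** *For regular $\omega$, the series $\Xi_\omega$ is $CD\mu^{1/3}$-flat.*

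*Proof.* For $|S|=r\geq3$, the coefficient of $\theta^S$ is $\kappa_r\sum_{e'}\prod_{e\in S}(I-V)_{ee'}$. Here $\kappa_r$ is the $r$-th cumulant of $\chi_e$, so $|\kappa_r|\le(Cr)^r$.

Let $G_a$ be the matrix with rows $|S|=a$, columns $e'$ and entries $\prod_{e\in S}(I-V)_{ee'}$. The elements of $S$ are distinct, so at most one factor can come from $I$. Thus $G_a$ is a submatrix of a sum of $a+1$ matrices. Column $e'$ of each of these is a tensor product of copies of $-V_{e'}$ and at most one copy of the basis vector of $e'$.

Their Gram matrices are the entrywise products $(V^2)^{\circ a}$ and $I\circ(V^2)^{\circ(a-1)}$. For positive semidefinite $X'$, Schur's inequality gives $\|X\circ X'\|\le\|X\|\max_eX'_{ee}$. By (8), $\|G_a\|\le(a+1)(C\mu)^{a-1}$.

For $a+b=r$, the matrix $(\Xi_\omega)_{ab}$ is $\kappa_rG_aG_b^t$ with the entries of intersecting pairs set to zero. This operation increases the norm by at most a factor $2^r$, because
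$$1\{S\cap S'=\emptyset\}=2^r\,\mathbb P\{S\subseteq E_0,\ S'\cap E_0=\emptyset\}$$
for a uniformly random $E_0\subseteq E$. Hence $\|(\Xi_\omega)_{ab}\|\le(Cr)^r\mu^{r-2}\le(Cr\mu^{1/3})^r$. $\square$

*Proof of Theorem 4.1.* Let $a=1-2\varepsilon$. For regular $\omega$ put $y=a(m+(I-V)\zeta)$, and let $\mathcal L_{\omega,\zeta}$ have generating function
$$\exp\big(-(\Psi+\Xi_\omega)(a\theta)\big)\prod_e(1+\theta_ey_e).$$
Its average over $\zeta$ is $\exp((\Psi_\omega-\Psi)(a\theta))$. For irregular $\omega$, take this last expression as the definition of $\mathcal L_{\omega,\zeta}$. By the definition of $\Psi$, and by averaging over $x^2,\dots,x^J$,
$$\mathbb E_{\omega,\zeta}\mathcal L_{\omega,\zeta}=\mathbb E,\qquad\mathbb E\big[\mathcal L_{\omega,\zeta}(Y_{uv})\mid x\big]=2aZ_{11}\mu\,\big(A^x_{uv}-\tfrac1k\big).\tag{9}$$
The strength $\lambda=2aZ_{11}\mu$ lies in the stated range.

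Call $(\omega,\zeta)$ *good* if $\omega$ is regular and $y\in(1-\varepsilon)\mathcal Q$. Since $D^7\mu^{1/(6J)}\to0$, Lemmas 4.2, 4.3 and 3.1 show that $\mathcal L_{\omega,\zeta}$ is $D$-positive for good pairs.

We have $y=a\zeta+a(m-V\zeta)$, with $a\zeta\in(1-2\varepsilon)\mathcal Q$ and $|m_e|\le C\mu$. By (8), Hoeffding's inequality and the bound on irregular $\omega$, a pair is bad with probability at most $(nN)^Ce^{-cn/k}$.

Replace $\mathcal L_{\omega,\zeta}$ by $\mathbb E$ on bad pairs, and let $\mathcal L_x$ be the conditional average given $x$. It is $D$-positive. For $|S|\le2D$, the generating functions give the crude bound $|\mathcal L_{\omega,\zeta}(\chi_S)|\le(nN)^{CD}$, and there are at most $(nN)^{CD}$ such $S$. In view of (9), the errors in the two conditions of Definition 2.1 are thus at most $(nN)^{CD}e^{-cn/k}$, relative to $\mathbb Ef^2$ in the first. This tends to zero, because $D\log(nN)\le n^{1/4}$ and $n/k\geq\sqrt n$. $\square$

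*Proof of Theorem 1.2.* Apply Theorem 4.1 with $\varepsilon/16$ in place of $\varepsilon$ and with $D=\lceil CL^{7/4}\rceil$. Its hypothesis holds if the exponent $c$ is small. We obtain a quiet planting of strength $\lambda\geq2(1-\frac\varepsilon4)k/\sqrt n$. The assumption on $N$ gives
$$\lambda_0\le2\left(1-\tfrac\varepsilon2\right)\frac{k-1}{\sqrt n}\le\left(1-\tfrac\varepsilon4\right)\left(1-\tfrac1k\right)\lambda.$$
Now apply Proposition 2.4 with $\varepsilon/4$, noting that $\lambda n/k$ is of order $\sqrt n$. $\square$

*Proof of Theorem 1.5.* Let $N=1$, let $g$ be the indicator of $\mathcal R$, and use the same planting with $\rho\geq1-\frac\varepsilon4$. The maximum in the statement is $\sigma\phi(Y)$. For at least half of all $x$,
$$\phi(\rho M^x)\geq\rho M^x\cdot A^x\geq\rho\lambda\left(1-\tfrac1k\right)\tfrac n2\left(\tfrac nk-1\right).$$
By Proposition 2.3, $\mathbb E\phi(Y)$ is at least the right side minus $3n$. Since $\operatorname{Var}\phi(Y)\le n^2$, Chebyshev's inequality finishes the proof. $\square$

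## 5. EXACT RECOVERY WITH THE NUCLEAR NORM

*Proof of Theorem 1.3.* Let $\overline B=\frac1N\sum_tB_t$ and $H^x=2A^x-11^t$. Up to a constant, the objective is
$$\delta\|H\|_{\rm nuc}-\langle\overline B-\tau11^t,H\rangle,\qquad|H_{uv}|\le1.$$
Suppose that $W$ satisfies $\|W\|\le\delta$ and $\langle W,H^x\rangle=\delta\|H^x\|_{\rm nuc}$. Then the objective is at least $-\langle\overline B-\tau11^t-W,H\rangle$, with equality at $H^x$. So it suffices to find such a $W$ for which every entry of $\overline B-\tau11^t-W$ is nonzero and has the sign of the corresponding entry of $H^x$.

With high probability all clusters have size $(1+o(1))n/k$. Condition on such an $x$, and put $X=\overline B-\mathbb E[\overline B\mid x]$. The symmetric matrix $\sqrt NX/\sigma$ has independent, centered, uniformly subgaussian entries, and the variances in each row sum to at most $(1+o(1))n$. Such a matrix has norm at most $(2+o(1))\sqrt n$ with high probability (truncate the entries at $\log n$ and apply [16, Section 4]). Thus $\|X\|\le\delta$.

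Let $\Pi$ be the projection onto the span of the cluster indicators. On this span $2A^x$ is positive definite, and $1^tH^x1<0$. So $H^x$ has exactly one nonpositive eigenvalue $-\vartheta$ there, and $\vartheta>0$. Its unit eigenvector $w$ is proportional to $(2A^x+\vartheta I)^{-1}1$, and hence has entries $(1+o(1))n^{-1/2}$. Take
$$W=\delta(\Pi-2ww^t)+(I-\Pi)X(I-\Pi).$$
Then $\|W\|\le\delta$ and $\langle W,H^x\rangle=\delta\|H^x\|_{\rm nuc}$. Moreover,
$$\begin{aligned}\overline B-\tau11^t-W={}&(p-q)A^x-\delta\Pi-(\tau-q)11^t+(1-p)I\\&+2\delta ww^t+(\Pi X+X\Pi-\Pi X\Pi).\end{aligned}$$

Put $s=\sigma k/\sqrt{nN}$. The entries of $\delta ww^t$ are $O(s/k)$. By Hoeffding's inequality, with high probability the entries of the last bracket are $O(\sqrt{k\log n/(nN)})$, which is $o(s)$ because $k\gg\log n$. The entries between clusters therefore equal $-\frac\varepsilon4s+o(s)<0$.

The assumption on $N$ gives $p-q\geq(2+\frac45\varepsilon-o(1))s$. So the entries inside clusters are at least
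$$\left(2+\tfrac45\varepsilon\right)s-\left(2+\tfrac\varepsilon4\right)s-\tfrac\varepsilon4s-o(s)>0.$$

Finally, if $p+q\le1$ then $\tau\le\frac{p+q}2\le\frac12$. Replacing the linear term by its absolute value can only increase the objective, and leaves it unchanged at $H^x$ because $\langle11^t,H^x\rangle<0$. $\square$

**Remark 5.1.** The exact constant remains open when $k$ is of order $\sqrt n$, where $\mu$ is no longer small. Our arguments also do not treat sparse graphs, with $q\to0$.
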